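# The Limits of Election Coding: Optimal Worker Load for Byzantine-Tolerant SignSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

An election code lets a master recover the exact majority of $k$ gradient signs from $n$ one-bit messages, of which $b$ are corrupted. The known codes require some workers to process all of the data. This paper determines how many data partitions a worker must process when the allocation, the encoders and the decoder are arbitrary.

For $k=n$ and $1\le b\le n/4$, the optimal load is
$$2b+1+\Big\lceil\Theta\Big(\frac{b^2}{n}\log\frac nb\Big)\Big\rceil .$$
In particular, for large $n$ it equals $2b+2$ up to $b$ of order $\sqrt{n/\log n}$, which is one more than with unlimited communication. When $k/n\to\infty$ and $\log k=o(b)$, the optimal load is $(1+o(1))\,k\min\{1,4b/n\}$. Thus, below $b=n/4$, one-bit messages then cost exactly a factor of two. For any fixed Byzantine fraction above one quarter, some worker must process all but a constant number of partitions.

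## 1 Introduction

Distributed training is constrained both by the bandwidth between workers and master and by the reliability of what the workers send. SignSGD with majority vote (SignSGD-MV) addresses the first constraint by sending one bit per coordinate [2]. Gradient codes such as Draco address the second by giving each data partition to $2b+1$ workers, who send real numbers [3].

Sohn, Han, Choi and Moon introduced *election coding* to obtain both properties at once [1]. Their framework has three design parameters: the data allocation, the one-bit encoders and the decoder. They take the last two to be majority votes and construct an allocation that always recovers the true majority. Its cost is high. Even for $b=1$, some workers process all $n$ partitions, and the average worker processes more than $n/4$. Draco needs three partitions per worker. This leaves open how much computation one-bit communication really requires.

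An election illustrates the difficulty. Suppose that $n$ polling stations each report one bit about $n$ ballots. The reports cannot carry all the ballots and also correct an error, so some information must be discarded. The commission only needs the count, and the count of three ballots fits in two bits. Counting a few ballots in advance therefore makes room for error correction, but those ballots must then be seen by more stations. We show that this tradeoff governs every possible code.

**Main contributions:** Let the *load* be the largest number of partitions processed by one worker. We prove the following, where $c>0$ is an absolute constant and $n$ is large.

| Partitions | Byzantine workers | Optimal load |
|---|---|---|
| $k=n$ | $1\le b\le c\sqrt{n/\log n}$ | exactly $2b+2$ |
| $k=n$ | $1\le b\le n/4$ | $2b+1+\lceil\Theta(\frac{b^2}{n}\log\frac nb)\rceil$ |
| $k/n\to\infty$ | $b/\log k\to\infty$ | $(1+o(1))\,k\min\{1,4b/n\}$ |
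| any $k$ | $b\ge(\frac14+\varepsilon)n$ | more than $k-9/\varepsilon$ |

The lower bounds make no assumption on the encoders or the decoder. For each fixed $b$ and large $n$, we give an explicit optimal code with a linear-time decoder.

**Related works:** The closest work is [1]. The necessity and sufficiency of replication $2b+1$ for real-valued messages is due to [3], and the tradeoff with message dimension is studied in [4]. Smaller replication is possible if recovery is only approximate [5, 6], or if the master interacts with the workers and computes gradients itself [7]. The uncoded majority vote is analyzed in [8]. Function-correcting codes [9] protect a function of the data, but allow the encoder to read the whole input.

Without errors, our problem becomes that of computing majority from local functions. This has been studied for threshold gates [10] and, by Lecomte, Ramakrishnan and Tan, for arbitrary gates [11]. Our Lemma 3 borrows three ideas from [11]: bounding the information revealed about each input, moving through consecutive Hamming weights, and using control variables. That paper treats locality at most $k^{1-\varepsilon}$ and isolates the control variables from the others. We allow linear locality by averaging over the control variables instead.

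Writing block counts in binary is a standard device, also used in [11]. We also use Gallager's layered ensemble [12], a lattice rule of Ledrappier's type [13], and the classical arguments of Hamming, Plotkin and Gilbert–Varshamov [14].

**Notations:** Logarithms are binary, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. For a binary vector $x$, $|x|$ is its weight and $x^{\oplus j}$ is $x$ with bit $j$ flipped. Hamming distance is written $\operatorname{dist}$. Throughout, $d=2b+1\le n$.

## 2 Framework for one-bit Byzantine-tolerant voting

### 2.1 Preliminary: SignSGD-MV

Fix one coordinate of the model. Each of $k$ data partitions produces a *vote*, namely the sign of its stochastic gradient. We write the votes as $x\in\{0,1\}^k$, with $k$ odd. SignSGD-MV updates the coordinate according to $\operatorname{maj}(x)$. As in [1], coordinates are encoded separately, and the default choice is $k=n$.

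### 2.2 Election codes with general encoders

Worker $i$ is assigned a set $P_i\subseteq[k]$ and sends a bit $E_i(x)$ that depends only on the votes in $P_i$. An adversary changes at most $b$ bits of $E(x)=(E_1(x),\dots,E_n(x))$.

The code is *perfectly $b$-tolerant* if some decoder returns $\operatorname{maj}(x)$ for every $x$ and every attack. Equivalently,
$$\operatorname{maj}(x)\ne\operatorname{maj}(x')\quad\Longrightarrow\quad \operatorname{dist}(E(x),E(x'))\ge d. \tag{1}$$
Such a code reproduces the attack-free trajectory of SignSGD-MV, and so inherits all of its convergence guarantees.

The load is $\ell=\max_i|P_i|$. Let $\ell^\star(n,k,b)$ be its minimum over perfectly $b$-tolerant codes. We use the maximum because the slowest worker determines the duration of an iteration. The average can be minimized trivially, by letting $d$ workers do everything while the others stay idle.

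Let $N_j=\{i:j\in P_i\}$. Flipping vote $j$ can change the majority, so (1) gives $|N_j|\ge d$. Hence
$$dk/n\le \ell^\star(n,k,b)\le k .$$
The upper bound comes from the *trivial code*, in which every worker sends $\operatorname{maj}(x)$.

### 2.3 The optimal load

The following theorems are proved in Appendix B.

**Theorem 1 (One partition per worker).** *There are absolute constants $C,n_0$ such that, for all odd $n\ge n_0$ and $1\le b\le n/4$,*
$$2b+1+\lceil \xi/72\rceil\ \le\ \ell^\star(n,n,b)\ \le\ 2b+1+\lceil C\xi\rceil,\qquad \xi=\frac{b^2}{n}\log\frac nb .$$

Thus the load of Draco is never attained. It is missed by exactly one when $C\xi\le1$, and by a vanishing proportion whenever $b=o(n)$.

**Theorem 2 (Many partitions).** *If $k/n\to\infty$ and $\log k=o(b)$, then*
$$\ell^\star(n,k,b)=(1+o(1))\,k\min\{1,4b/n\}.$$

**Theorem 3 (The one-quarter barrier).** *If $b\ge(\frac14+\varepsilon)n$ with $\varepsilon>0$, then $\ell^\star(n,k,b)>k-9/\varepsilon$.*

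## 3 Random codes

Our constructions share one form. A *summary* is a vector of bits $u(x)$ that determines $|x|$. Each summary bit $u_s$ is given a *generator* $v_s\in\mathbb F_2^n$, and the workers send
$$E(x)=\bigoplus_s u_s(x)\,v_s .$$
Suppose that

> (G) every nonempty set of generators has a sum of weight at least $d$.

Then the master can recover $u(x)$, and hence $|x|$, despite $b$ errors. We call a code that recovers $|x|$ a *tally code*. Its number of votes need not be odd. Tally codes on disjoint sets of workers and votes can be run side by side. Surplus votes can be fixed to zero, and surplus workers can stay idle.

The propositions below are proved in Appendix C.

### 3.1 Layered codes

Let $k=n$, and put
$$\rho=\lceil5d\log n\rceil,\qquad J=\lceil10\rho d/n\rceil .$$
Replace each of $\rho$ disjoint triples of votes by the two binary *digits* of its sum. The other $n-3\rho$ votes enter the summary as *plain* bits.

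A *layer* with *zone* $Z\subseteq[n]$ holds at most $\lfloor |Z|/d\rfloor-1$ generators. Their supports are uniformly random, pairwise disjoint $d$-subsets of $Z$. Fix a set $Z_0$ of $\lfloor n/3\rfloor$ workers, and use the following independent layers:

- $J$ layers of digits, with zone $Z_0$;
- $3J$ layers of plain bits, with zone $[n]\setminus Z_0$;
- $d-2J$ layers of plain bits, with zone $[n]$.

A digit depends on three votes, so every worker has load at most $d+J$.

**Proposition 1.** *For large $n$ and $n^{0.4}\le d\le n^{0.9}$, there is a tally code with $n$ workers, $n$ votes and load at most $d+\lceil60d^2(\log n)/n\rceil$.*

### 3.2 Bernoulli parity codes

Let $k=n$, and put
$$\delta=d/n,\qquad p=\delta+n^{-1/3},\qquad K=\lfloor n(1-h(\delta))-2n^{0.6}\rfloor .$$
Keep $K$ votes plain, with generators having independent Bernoulli$(p)$ entries. Divide the remaining votes evenly into $\lceil\sqrt n\rceil$ blocks, and write the sum of each block in binary. Each worker receives each block independently with probability $2p$. The generators of a block's digits are independent uniform vectors supported on the workers that receive it.

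**Proposition 2.** *For odd $n$ and $n^{0.9}\le d\le n/2$,*
$$\ell^\star(n,n,b)\le d\,\big(1+h(d/n)\big)+O(n^{0.8}).$$

For $b\sim\alpha n$ with $0<\alpha<1/4$, each worker therefore processes asymptotically at most a fraction $2\alpha(1+h(2\alpha))<1$ of the data. So the constant $1/4$ in Theorem 3 is sharp already for $k=n$.

### 3.3 Interval codes

Fix $0<\varepsilon<1/2$, and put
$$g=\lceil(2+\varepsilon)d\rceil,\qquad w=\lceil\varepsilon d\rceil,\qquad M=\lfloor n/w\rfloor .$$
Divide all $k$ votes evenly into $M$ blocks, and write each block sum in binary. For $0\le t<M$, assign block $t$ to the workers $tw+1,\dots,tw+g$, taken modulo $n$. Its digits have independent uniform generators supported on this interval.

**Proposition 3.** *If $k/n\to\infty$ and $\log k=o(d)$, then $\ell^\star(n,k,b)\le(2+o(1))dk/n$.*

## 4 Deterministic codes of load $2b+2$

The random constructions require $d$ to be large. The next construction works for every $d\ge3$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, with indices taken modulo $d$.

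> **Algorithm 1: Lattice code**
>
> **Input:** $d=2b+1\ge3$ and an even integer $L$.
>
> **Step 1:** Let $\Omega=\{0,\dots,4L-1\}^d$ be the set of *sites*. Call a site a *center* if all its coordinates are $1$ modulo $4$.
>
> **Step 2:** Pair up the centers. Give each pair three votes, and let its two summary bits be the digits of their sum. Give every other site $s$ one vote $x_s$.
>
> **Step 3:** For each center $a$ and $i\in[d]$, put $a_i'=a+e_i-e_{i+1}$ and $a_i''=a+e_i-e_{i+2}$. Call $a_i'$ a *relay*, and set $u_{a_i'}=x_{a_i'}\oplus x_{a_i''}$. At all remaining sites, set $u_s=x_s$. Set $u_s=0$ outside $\Omega$.
>
> **Step 4:** Index the workers by $z\in\{0,\dots,4L\}^d$. Worker $z$ sends $y_z=\bigoplus_{i=1}^d u_{z-e_i}$.

Without Step 3, a worker next to a center would read $d+2$ votes. The relay cancels one of them and passes the work to other workers.

**Proposition 4.** *For every $b\ge1$ and all sufficiently large $n$, copies of Algorithm 1 give a tally code with $n$ workers, $n$ votes and load at most $2b+2$. Its summary can be decoded with $O(b^2n)$ bit operations.*

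## 5 Lower bounds for arbitrary codes

### 5.1 Three obstructions

A vote read by barely more than $d$ workers must act almost linearly on their messages. We show that the messages then protect this vote individually. The Hamming bound limits the number of votes that can be protected in this way.

**Lemma 1 (Packing).** *Let $k=n$ be large and odd, and let $1\le b\le n/4$. Every perfectly $b$-tolerant code of load at most $2n/3$ satisfies*
$$\sum_j|N_j|\ \ge\ dn+\frac{d^2}{288}\log\frac nb .$$

Next, a worker that misses many votes cannot tell on which side of a close election it stands.

**Lemma 2 (Partial views).** *Let $f:\{0,1\}^M\to\{0,1\}$ ignore $t$ of its inputs. Let $\mathbb E_s$ denote expectation over a uniform vector of weight $s$. If $\frac13\le\frac{s+1}{M+1}\le\frac23$, then*
$$|\mathbb E_{s+1}f-\mathbb E_sf|\le 6/\sqrt{t+1}.$$

Finally, when $k\gg n$, the messages reveal little about most individual votes. The workers that read such a vote must distinguish many different tallies by themselves. Plotkin's argument then requires almost $2d$ of them.

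**Lemma 3 (Doubling).** *For every $0<\varepsilon<1$ there is $\kappa$ such that, if $k\ge\kappa n$, every perfectly $b$-tolerant code of load at most $(1-\varepsilon)k$ satisfies*
$$\sum_j|N_j|\ge(2-\varepsilon)dk .$$

### 5.2 Remarks on the scope of the results

**Remark 1.** The lower bounds remain valid if encoders may use gradient magnitudes, since one can restrict the gradients to $\pm1$. They do not apply to codes that encode several coordinates jointly, which lie outside the framework of [1].

**Remark 2.** The results are asymptotic, and $n_0$ has not been optimized. We give no efficient decoder for the random codes.

## 6 Conclusions

Perfect Byzantine tolerance with one-bit messages needs far less computation than the known hierarchical voting codes use. With $n$ partitions and $b=o(n)$, the cost is asymptotically that of unlimited communication, and we have found the order of the excess. With many partitions the cost doubles, and beyond one quarter Byzantine workers essentially no parallel speedup remains.

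One constant is left undetermined. For $k=n$ and $b\sim\alpha n$ with $\alpha<1/4$, our bounds on the excess load differ by a constant factor. We do not know whether Proposition 2 is tight there.

## Broader Impact

These results describe the resources needed to protect training against corrupted messages. They give no protection against poisoned training data, which changes the votes themselves.

## A Notations and preliminaries

We use the following standard facts [14, 15, 16].

1. **Hoeffding.** A sum of independent variables with ranges of lengths $c_i$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/\sum c_i^2)$. This also holds, with $c_i=1$, for a hypergeometric variable. A hypergeometric variable with $m$ draws has variance at most $m/4$.
2. **Chernoff.** A sum of independent bits with total mean $\mu$ is at most $2\mu/3$ with probability at most $e^{-\mu/18}$.
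3. **Types.** We have $\binom ms\ge 2^{mh(s/m)}/(m+1)$. Equivalently, a Binomial$(m,s/m)$ variable equals $s$ with probability at least $1/(m+1)$.
4. **Entropy.** For $\delta\le1/2$, a Hamming ball of radius $\delta n$ has at most $2^{nh(\delta)}$ points, and $\frac12(1-2\delta)^2\le1-h(\delta)\le(1-2\delta)^2$.
5. **Pinsker.** Let $A$ be a bit with mean $\theta\in[\frac13,\frac23]$. Let $\Delta$ be the total variation distance between the laws of $Y$ given $A=0$ and given $A=1$. Then $I(A;Y)\ge 2\theta(1-\theta)\Delta^2/\ln2\ge\Delta^2/2$.

## B Proof of Theorems

### B.1 Proof of Theorem 1

*Lower bound.* If $\ell\le2n/3$, Lemma 1 and $n\ell\ge\sum_j|N_j|$ give $\ell-d\ge\xi/72$. Otherwise $\ell-d\ge n/6-1\ge\xi/72$, because $\xi\le n$. The bound follows since $\ell-d$ is an integer.

*Upper bound.* Let $d_0$ be a large absolute constant. There are four cases.

- **$d\ge n^{0.9}$.** Here $n^{0.8}=O(\xi)$ and $d\,h(d/n)=O(\xi)$, so Proposition 2 suffices when $d\le n/2$. When $d>n/2$, we have $\xi=\Theta(n)$ and the trivial code suffices.
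- **$n^{0.4}\le d<n^{0.9}$.** Apply Proposition 1, using $d\le3b$ and $\log n\le10\log(n/b)$.
- **$d_0\le d<n^{0.4}$.** Put $m=\lceil d^{2.2}\rceil\le n$, and write $n$ as a sum of integers $n'\in[m,2m)$. For large $d_0$, Proposition 1 applies to each $n'$, and $60d^2(\log n')/n'\le1$. Running these tally codes side by side gives load $d+1$.
- **$d<d_0$.** Proposition 4 gives load $d+1$ once $n\ge n_0$.

The last two cases suffice because $\lceil C\xi\rceil\ge1$. ∎

### B.2 Proof of Theorem 2

The hypotheses imply $b\to\infty$, so $d\sim2b$. Proposition 3 and the trivial code give the upper bound. For each fixed $\varepsilon$, Lemma 3 eventually gives
$$\ell^\star\ge\min\{(1-\varepsilon)k,\ (2-\varepsilon)dk/n\}.$$
Letting $\varepsilon\to0$ gives the lower bound. ∎

### B.3 Proof of Theorem 3

Consider a perfectly $b$-tolerant code of load $\ell$. Draw $x,x'$ independently and uniformly with weights $(k-1)/2$ and $(k+1)/2$. Put $p_i=\mathbb E E_i(x)$ and $p_i'=\mathbb E E_i(x')$. By Lemma 2,
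$$\Pr[E_i(x)\ne E_i(x')]=\tfrac12-2(p_i-\tfrac12)(p_i'-\tfrac12)\le\tfrac12+\tfrac12(p_i-p_i')^2\le\tfrac12+\frac{18}{k-\ell+1}.$$
By (1), the sum of these probabilities over $i$ is at least $d>(\frac12+2\varepsilon)n$. Hence $k-\ell+1<9/\varepsilon$. ∎

## C Proof of Lemmas and Propositions

### C.1 Proof of Lemma 1

Put $\gamma_j=|N_j|-d\ge0$, and let
$$F_j(x)=\{i\in N_j:E_i(x)=E_i(x^{\oplus j})\}.$$
Then
$$E(x^{\oplus j})=E(x)\oplus\mathbf 1_{N_j}\oplus\mathbf 1_{F_j(x)}. \tag{2}$$
If flipping $j$ changes the majority of $x$, then (1) gives $|F_j(x)|\le\gamma_j$.

Call $x$ *typical* if $|x|=(n-1)/2$ and, for every $i$, at least $n/8$ zeros of $x$ lie outside $P_i$. For a uniform vector of this weight, the expected number of such zeros is at least $n/6$. By Hoeffding's inequality and a union bound over $i$, at least half of these vectors are typical. Since $\binom n{(n-1)/2}\ge2^n/(2\sqrt n)$, there are at least $2^n/(4\sqrt n)$ typical vectors.

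*Step 1: Flips away from the threshold.* Let $x$ be typical with $x_j=1$. For each zero $m$ of $x$, flipping $j$ changes the majority of $x^{\oplus m}$. Hence $|F_j(x^{\oplus m})|\le\gamma_j$.

Every worker $i\in F_j(x)$ with $m\notin P_i$ also belongs to $F_j(x^{\oplus m})$. Summing over the $(n+1)/2$ zeros gives
$$\frac n8\,|F_j(x)|\le\frac{n+1}2\,\gamma_j,$$
and so $|F_j(x)|\le5\gamma_j$.

*Step 2: Individual votes are protected.* Let $x,x'$ be typical, with $x_j=0$ and $x'_j=1$. The vectors $x^{\oplus j}$ and $x'^{\oplus j}$ have different majorities. Apply (2) to both. The terms $\mathbf 1_{N_j}$ cancel, so
$$d\le\operatorname{dist}(E(x),E(x'))+|F_j(x)|+|F_j(x')|\le\operatorname{dist}(E(x),E(x'))+6\gamma_j .$$

Call $j$ *light* if $\gamma_j\le d/12$. Two typical vectors that differ on a light vote have encodings at distance at least $d/2$. If $d\le7$, light votes have $\gamma_j=0$, and the distance is at least $d\ge3$. In all cases the distance exceeds $2t$, where $t=\lceil d/8\rceil\le b$.

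*Step 3: Packing.* Let $R$ be the number of votes that are not light. At most $2^R$ vectors share a given pattern on the light votes. Choose one typical vector for each pattern that occurs. The balls of radius $t$ around their encodings are disjoint, so
$$\frac{2^{n-R}}{4\sqrt n}\binom nt\le2^n .$$
Since $\binom nt\ge n$, for large $n$ this implies $2^R\ge\binom nt^{1/3}\ge(n/b)^{d/24}$. Therefore
$$\sum_j\gamma_j\ge\frac{Rd}{12}\ge\frac{d^2}{288}\log\frac nb .\qquad∎$$

### C.2 Proof of Lemma 2

We bound the total variation distance between the two laws of the $M-t$ visible bits. Under weight $s$, let $z$ be the number of ones among the ignored bits. It is determined by the visible pattern, whose probability is $\binom tz/\binom Ms$. The likelihood ratio of weight $s+1$ to weight $s$ is therefore
$$\Lambda=\frac{t-z}{z+1}\cdot\frac{s+1}{M-s}.$$
Put $\theta=\frac{s+1}{M+1}$ and $z_0=\theta(t+1)$. Then
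$$(1-\Lambda)_+=\frac{(z+1-z_0)_+}{(1-\theta)(z+1)}\le\frac{(z+1-z_0)_+}{\theta(1-\theta)(t+1)} .$$
We have $\mathbb Ez=ts/M\le z_0$ and $\operatorname{Var}z\le t/4$. Hence
$$\mathbb E(z+1-z_0)_+\le1+\tfrac12\,\mathbb E|z-\mathbb Ez|\le1+\sqrt t/4 .$$
Since $\theta(1-\theta)\ge2/9$, the total variation distance is
$$\mathbb E(1-\Lambda)_+\le\frac92\cdot\frac{1+\sqrt t/4}{t+1}\le\frac6{\sqrt{t+1}}.\qquad∎$$

### C.3 Proof of Lemma 3

Put $W=\sum_i|P_i|=\sum_j|N_j|$, $\eta=\varepsilon/10$ and $L=1+\lceil1/\eta\rceil$. We first choose a large even integer $M\ge6L$, and then choose $\kappa$ large. Both depend only on $\varepsilon$.

*Step 1: Control votes.* For a set $T$ of $M$ votes, define
$$\tau_i=\min\Big\{1,\ \frac{6L}{\sqrt{|T\setminus P_i|+1}}\Big\}.$$
If $T$ is uniformly random, then $|T\setminus P_i|$ has mean at least $\varepsilon M$ and variance at most $M/4$. By Chebyshev's inequality, $\mathbb E\tau_i\le\eta$ for large $M$. We can therefore fix $T$ with
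$$\sum_i|P_i|\,\tau_i\le\eta W. \tag{3}$$

Write $x=(a,c)$, where $c$ consists of the votes in $T$ and $a$ of the other $k'=k-M$ votes. Let $\Psi(a)$ be the $n\times2^M$ binary array with entries $E_i(a,c)$. Let $\Psi_{-j}(a)$ consist of its rows $i\notin N_j$.

*Step 2: Most votes are hidden.* For $0\le r<L$, let $A^r$ be uniform of weight $s_r=(k'-1)/2+r$ in $\{0,1\}^{k'}$. For large $\kappa$, we have $s_r/k'\in[\frac13,\frac23]$. Subadditivity of entropy and Fact 3 give
$$\sum_{j\notin T}H\big(A^r_j\mid\Psi(A^r)\big)\ \ge\ H(A^r)-2^Mn\ \ge\ k'h(s_r/k')-\log(k+1)-2^Mn .$$
Consequently,
$$\sum_{j\notin T}I\big(A_j^r;\Psi(A^r)\big)\le2^Mn+\log(k+1).$$

Let $\Delta_{j,r}$ be the total variation distance between the laws of $\Psi(A^r)$ given $A_j^r=0$ and given $A_j^r=1$. Call $j\notin T$ *hidden* if $\Delta_{j,r}<L^{-2}$ for every $r$. By Fact 5, all but
$$M+2L^5\big(2^Mn+\log(k+1)\big)$$
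votes are hidden. For large $\kappa$, this number is at most $\eta k$.

*Step 3: A hidden vote yields many tallies.* Fix a hidden $j$, and let $\nu_r$ be the law of $\Psi_{-j}(A^r)$ given $A^r_j=0$.

Flipping $j$ is a bijection from $\{|a|=s_r,\ a_j=0\}$ to $\{|a|=s_{r+1},\ a_j=1\}$, and it preserves $\Psi_{-j}$. Thus $\nu_r$ and $\nu_{r+1}$ are at total variation distance at most $\Delta_{j,r+1}<L^{-2}$.

It follows that, for each $r$, a sample from $\nu_0$ lies outside the support of $\nu_r$ with probability less than $1/L$. So the $L$ supports have a common point. That is, there are vectors $a^0,\dots,a^{L-1}$ with $|a^r|=s_r$ such that
$$E_i(a^0,c)=\dots=E_i(a^{L-1},c)\qquad\text{for all }c\text{ and all }i\notin N_j. \tag{4}$$

*Step 4: Plotkin averaging.* Let $r<r'$. If $|c|=M/2-r$, then $(a^r,c)$ has weight $(k-1)/2$ and $(a^{r'},c)$ has larger weight. By (1) and (4),
$$d\le\sum_{i\in N_j}\ \Pr_{|c|=M/2-r}\big[E_i(a^r,c)\ne E_i(a^{r'},c)\big].$$
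The $i$-th event ignores the votes in $T\setminus P_i$. Applying Lemma 2 a total of $r$ times gives
$$d\le\sum_{i\in N_j}\Big(\Pr_{|c|=M/2}\big[E_i(a^r,c)\ne E_i(a^{r'},c)\big]+\tau_i\Big).$$
The distribution of $c$ is now the same for all pairs $r<r'$. Among any $L$ bits, the proportion of unequal pairs is at most $\frac{L}{2(L-1)}\le\frac12+\eta$. Averaging over the pairs yields
$$d\le(\tfrac12+\eta)|N_j|+\sum_{i\in N_j}\tau_i .$$
Sum over the hidden votes and use (3). This gives $(1-\eta)kd\le(\frac12+2\eta)W$. Hence $W\ge2(1-5\eta)dk=(2-\varepsilon)dk$. ∎

### C.4 Proof of Proposition 1

For large $n$, we have $3\rho\le n$, $J\le d/2$ and $J\le\lceil60d^2(\log n)/n\rceil$. There are at most $2d$ layers.

The digit layers have room for at least $Jn/(5d)\ge2\rho$ generators. The plain layers have room for at least
$$3J\Big(\frac{2n}{3d}-2\Big)+(d-2J)\Big(\frac nd-2\Big)=n-2(d+J)\ge n-3\rho .$$
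So all $n-\rho$ summary bits can be assigned to layers. It remains to show that (G) holds with positive probability.

Fix a nonempty set $S$ of generators. If it meets only one layer, its sum has weight at least $d$. Assume therefore that it meets at least two. Let it contain $s_t$ generators from layer $t$, whose zone is $Z_t$, and put
$$q_t=\min\{s_t,\ |Z_t|/d-s_t\},\qquad Q=\sum_tq_t .$$
Every layer meeting $S$ has $q_t\ge1$, so $Q\ge2$.

*An independent model.* Layer $t$ contributes a uniform $s_td$-subset of $Z_t$ to the sum. Replace this subset by one that contains each point of $Z_t$ independently with probability $s_td/|Z_t|$. By Fact 3, the original probability of any event is at most $(n+1)^{\min\{\lfloor Q\rfloor,2d\}}$ times its new probability.

In the new model, the bits of the sum are independent. Their means $p_i$ satisfy
$$|1-2p_i|\le e^{-2\lambda_i},\qquad\lambda_i=\sum_{t:\,i\in Z_t}\frac{q_td}{|Z_t|}.$$
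Also $\sum_i\lambda_i=Qd$, and $\lambda_i\le4Qd/n$ because every zone has at least $n/4$ workers.

*Sets with $Q\le n^{0.95}$.* Since $p_i\ge\frac12(1-e^{-2\lambda_i})\ge\lambda_i/(1+2\lambda_i)$, the expected weight is
$$\mu\ge\frac{Qd}{1+8Qd/n}\ge\max\Big\{\frac{3d}2,\ \frac{\min\{Qd,n\}}9\Big\}.$$
Put $v=\lfloor Q\rfloor$. Then $\min\{Qd,n\}\ge vn^{0.05}$. By Fact 2, the weight is below $d$ with probability at most $\exp(-vn^{0.05}/162)$.

To count these sets, describe each layer as follows. If $q_t=s_t$, list its generators in $S$. Otherwise, list the name of the layer and its generators outside $S$, of which there are at most $q_t-1$. The description has at most $v$ items, so at most $(2n)^v$ sets have a given value of $v$. Their total failure probability is at most
$$\sum_{v\ge2}(2n)^{2v}\exp(-vn^{0.05}/162)=o(1).$$

*Sets with $Q>n^{0.95}$.* The $4J$ layers with proper zones contribute at most $4Jn/d\le40\rho+4n/d=o(n^{0.95})$ to $Q$. The remaining layers therefore give $\lambda_i\ge n^{0.35}/2$ for every $i$. Each word then has probability at most $2^{1-n}$ in the independent model.

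There are at most $n^d$ words of weight below $d$. So the total failure probability for these sets is at most
$$2^{n-\rho}\,(n+1)^{2d}\,n^d\,2^{1-n}=o(1).$$
Hence (G) holds with probability $1-o(1)$. ∎

### C.5 Proof of Proposition 2

We may assume that $n$ is large. If $K<0$, Fact 4 gives $\delta=\frac12-O(n^{-0.2})$, and the trivial code meets the bound. Otherwise Fact 4 gives $p<1/2$, so the construction is well defined. It has $O(\sqrt n\log n)\le n^{0.6}$ digits.

Call each plain vote and each block a *unit*. A nonempty sum of generators from one unit has independent Bernoulli$(p)$ entries. A sum involving $m$ units therefore has independent entries of mean $\frac12(1-(1-2p)^m)\ge p$.

There are $\exp(O(n^{0.1}\log^2n))$ sums with $m\le n^{0.1}\ln n$. By Hoeffding's inequality, each has weight below $d$ with probability at most $\exp(-2n^{1/3})$.

For larger $m$, we have $(1-2p)^m\le n^{-2}$, so each word has probability at most $2^{1-n}$. The total failure probability of these sums is at most
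$$2^{K+n^{0.6}}\,2^{nh(\delta)}\,2^{1-n}\le2^{1-n^{0.6}} .$$
Thus (G) holds with probability $1-o(1)$.

The load of a worker is a sum of independent variables with total mean
$$pK+2p(n-K)=d(1+h(\delta))+O(n^{2/3}).$$
Their squared ranges sum to $O(n^{1.5})$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no load exceeds this mean by $n^{0.8}$. ∎

### C.6 Proof of Proposition 3

Fix $\varepsilon$. If $g>n$, the trivial code has load $k<gk/n$, which suffices. Assume $g\le n$.

The starting points of the intervals are at least $w$ apart around the cycle, so each worker lies in at most $g/w+1$ intervals. For large $d$, we have $M\ge(1-\varepsilon)n/w$. Also $k/M\to\infty$. The load is therefore at most
$$(g/w+1)(k/M+1)=(2+O(\varepsilon))\,dk/n .$$

A nonempty sum of generators involving $m$ blocks is uniform on the union of their intervals. This union has size $z\ge\max\{g,mw\}$. Since $d\le z/(2+\varepsilon)$, Hoeffding's inequality bounds the probability of weight below $d$ by
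$$\exp(-\varepsilon^2z/18)\le\exp(-\varepsilon^3dm/18).$$
There are at most $(2k^2)^m$ such sums. As $\log k=o(d)$, the union bound over $m\ge1$ tends to zero. Hence (G) holds for some choice of generators. Letting $\varepsilon\to0$ completes the proof. ∎

### C.7 Proof of Proposition 4

*Decoding.* For every site $s$ and direction $i$,
$$u_s=y_{s+e_i}\oplus\bigoplus_{j\ne i}u_{s+e_i-e_j}.$$
Using the received bits, solve these equations in decreasing order of $s_i$. By induction, the resulting estimate of $u_s$ uses only workers in
$$\{z:\ z_i>s_i,\ \ z_j\le s_j\text{ for all }j\ne i\}.$$
For fixed $s$, these sets are disjoint for different $i$. So $b$ errors spoil at most $b$ of the $2b+1$ estimates, and their majority is $u_s$. This takes $O(d^2)$ operations per site.

The summary determines every triple sum. It also determines every vote $x_s$, because no site $a_i''$ is a relay. Hence the code is a tally code.

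*Load.* The sites of worker $z$ are $z-e_1,\dots,z-e_d$. Any two of them differ by a vector $e_j-e_m$.

Suppose that one of them is a center $a$, so that $z=a+e_i$. The others are $a+e_i-e_j$ with $j\ne i$. None is a center, and the only relay among them is $a_i'$. They also include $a_i''$, and $u_{a_i'}\oplus u_{a_i''}=x_{a_i'}$. The worker therefore needs $3+1+(d-3)=d+1$ votes.

Suppose instead that none of its sites is a center. Two relays of the same center differ by $e_i+e_{m+1}-e_m-e_{i+1}$ with $i\ne m$, which has $\ell_1$-norm $4$. Relays of different centers differ by at least $2$ in some coordinate. So at most one of the worker's sites is a relay, and it needs at most $d+1$ votes.

*Size.* The code has $n_1=(4L+1)^d$ workers and $(4L)^d+L^d/2$ votes. Fix $L$ so large that the number of votes exceeds $n_1$. For every $n\ge n_1^2$, a total of $\lfloor n/n_1\rfloor$ copies use at most $n$ workers and accommodate at least $\lfloor n/n_1\rfloor(n_1+1)\ge n$ votes. ∎
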